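\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Densities of infinitely divisible exponential dispersion models: typical atomic L\'{e}vy measures and the Pareto limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinitely divisible law with no Gaussian part and an unbounded atomic L\'{e}vy measure is either absolutely continuous or singular. We decide between the two for almost every placement of the atoms, each position being multiplied by an independent uniform factor in $[1,2]$. No regularity is assumed of the masses or the positions. If the likelihood of the large jumps is almost surely at most of the order of the standard deviation of the remaining ones, the law has a density for almost every placement. Otherwise it is singular for every placement, and for almost every placement one observation determines all the jumps. Exponential dispersion models generated by such laws on $[0,\infty )$ therefore have a critical dispersion $t_{c}\in [0,\infty ]$. If the masses are bounded and $\nu ((x,\infty ))\sim -\ell \log x$ at zero, then for almost every placement the dispersion $t$ is a function of a single observation throughout the range $t<t_{c}$. For an arbitrary driftless model with this logarithmic tail, and without randomization, we also prove that the Pareto limit theorem of Bar-Lev and Letac holds in total variation if and only if $\sum_{k\leq n}|\nu ((k/n,(k+1)/n])-\ell /k|=o(\log n)$.
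\end{abstract}

\section{Introduction}

Let $\mu $ be an infinitely divisible probability on $[0,\infty )$ with no drift and with an unbounded L\'{e}vy measure $\nu $. Let $Y_{t}$ follow the law $EDM(\theta _{0},t)$, with natural parameter $\theta _{0}$ and dispersion $t$, in the exponential dispersion model (EDM) generated by $\mu $. Building on Bar-Lev and Enis (1987), Bar-Lev and Letac (2010) proved that if
\begin{equation}
G(x)=\nu ((x,\infty ))\sim -\ell \log x\quad (x\rightarrow 0)  \label{LOG}
\end{equation}
for some $\ell >0$, then $Y_{t}^{-t}$ converges in distribution, as $t\rightarrow 0$, to the Pareto law $\ell u^{-\ell -1}\mathbf{1}_{(1,\infty )}(u)du$. Bar-Lev, L\"{o}pker and Stadje (2012) showed that (\ref{LOG}) is also necessary. Functional versions are due to Kella and L\"{o}pker (2012) and Maller and Schindler (2018).

These results concern weak convergence, whereas inference in an EDM rests on densities. Bar-Lev and Letac end with a model whose densities are explicit but hard to pass to the limit. Another of their models has an atomic L\'{e}vy measure, so that even the existence of densities requires a proof. Two questions are thus left. When does the model have densities? When do the densities of $Y_{t}^{-t}$ converge?

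For atomic $\nu $ the first question goes back to Hartman and Wintner (1942), who showed that the law is either absolutely continuous or singular. Their Fourier condition for a density says nothing under (\ref{LOG}) when $t$ is small, and neither does that of Kallenberg (1981); see Knopova and Schilling (2013). The general characterization of Tucker (1965) does not supply a test in terms of the atoms. For atoms in geometric progression, Watanabe (2000) and Lindner and Sato (2009) obtained singularity for small $t$ and, for typical ratios, absolute continuity for large $t$. The answer can depend on the arithmetic of the positions (Sato, 1999, Section 27).

We show that once the arithmetic is removed by a random displacement of the atoms, the question has an exact answer for every atomic L\'{e}vy measure on $\mathbb{R}$ and every $t$. List the atoms from the largest to the smallest, in a sense specified below. Let $p_{n}$ be the likelihood of the numbers of jumps observed at the atoms which precede the $n$th, and let $t\sigma _{n}^{2}$ be the variance contributed by the others. If $\sup_{n}p_{n}/\sigma _{n}$ is a.s.\ finite, there is a density for almost every displacement. If not, the law is singular for every displacement, and for almost every one the sum of the jumps determines each of them (Theorem \ref{T1}). For a positive EDM this gives a critical dispersion $t_{c}$. If (\ref{LOG}) holds and the masses are bounded, then for almost every displacement one observation identifies $t$ without error as long as $t<t_{c}$ (Corollary \ref{C2}). The Pareto limit gives no sign of this.

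Random displacements go back to Kahane and Salem (1958), and entropy tests for singularity to Garsia (1963). The closest result known to us is that of Peres, Simon and Solomyak (2006). They treat randomly perturbed iterated function systems with stationary ergodic digits by comparing the entropy with the Lyapunov exponent, and we use the same differentiation method. Without stationarity there are no such rates, and the method leaves a gap: singularity follows when a certain sequence is unbounded, and absolute continuity when a related series converges. Our main step is to prove that for Poisson variables this gap is empty. The recovery of the jumps is akin to the almost sure injectivity of typical projections in Bara\'{n}ski, Gutman and \'{S}piewak (2020).

The second question is answered without randomization. Under (\ref{LOG}), Theorem \ref{T3} gives a necessary and sufficient condition on $\nu $ for $Y_{t}^{-t}$ to have densities converging in $L^{1}$ to the Pareto density. The Bessel model of Bar-Lev and Letac satisfies it. Their atomic model has densities for all $t$, but these do not converge in $L^{1}$.

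Section 2 contains the notation, the statements and the proofs. In Section 3 the criteria are applied to specific models.

\section{Preliminaries and the main results}

For $\mu $ as in the introduction, write $L(\theta )=\exp (-\int (1-e^{-\theta x})\nu (dx))$ and let $\mu _{t}$ be the probability with Laplace transform $L^{t}$. For $\theta _{0}\geq 0$ and $t>0$, the law $EDM(\theta _{0},t)$ is $L(\theta _{0})^{-t}e^{-\theta _{0}x}\mu _{t}(dx)$ (J\o rgensen, 1997). It has the same null sets as $\mu _{t}$, and
\begin{equation}
\Vert EDM(\theta _{0},t)-\mu _{t}\Vert \leq 2(1-L(\theta _{0})^{t}).  \label{TILT}
\end{equation}
Here $\Vert \cdot \Vert $ is the total variation norm of a measure or the $L^{1}$ norm of a function. The letters $c,C$ denote positive constants which may change from line to line.

We need three standard facts. Let $\rho $ be a finite measure on $\mathbb{R}$ and let $B(x,h)=[x-h,x+h]$. As $h\rightarrow 0$,
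\begin{equation}
\rho (B(x,h))/h\rightarrow \infty \quad \text{a.e.\ with respect to the singular part of }\rho ,  \label{D1}
\end{equation}
and, for any measure $\rho ^{\prime }\leq \rho $,
\begin{equation}
\rho ^{\prime }(B(x,h))/\rho (B(x,h))\rightarrow (d\rho ^{\prime }/d\rho )(x)\quad \rho \text{-a.e.}  \label{D2}
\end{equation}
(Mattila, 1995, Chapter 2). Esseen's inequality (Petrov, 1995, Chapter 1) states that, for any real r.v.\ $R$ and any interval $I$ of length $r>0$,
\begin{equation}
P(R\in I)\leq Cr\int_{-1/r}^{1/r}|Ee^{isR}|ds,  \label{ESS}
\end{equation}
with an absolute constant $C$.

We turn to atomic L\'{e}vy measures. Let $(a_{n})$ and $(w_{n})$ be any real sequences such that
\begin{equation}
0<|a_{n}|\leq 1,\quad w_{n}>0,\quad \sum w_{n}=\infty ,\quad \sum w_{n}a_{n}^{2}<\infty .  \label{AW}
\end{equation}
Fix $t>0$. Let $N=(N_{n})$ be independent Poisson r.v.'s with means $tw_{n}$, and put $\pi _{n}(k)=P(N_{n}=k)$. For $\xi \in [1,2]^{\mathbb{N}}$ define
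\begin{equation*}
\nu ^{\xi }=\sum_{n}w_{n}\delta _{a_{n}\xi _{n}},\qquad X_{t}^{\xi }=\sum_{n}a_{n}\xi _{n}(N_{n}-tw_{n}).
\end{equation*}
Then $X_{t}^{\xi }$ is infinitely divisible with L\'{e}vy measure $t\nu ^{\xi }$. ``Almost every $\xi $'' refers to the product of the uniform laws on $[1,2]$. Every infinitely divisible law with no Gaussian part and an unbounded atomic L\'{e}vy measure is the convolution of such a law, with $\xi _{n}\equiv 1$, and a discrete law. The discrete factor affects neither absolute continuity nor singularity, so (\ref{AW}) is no restriction.

Set $v_{n}=\min (1,w_{n})$ and $b_{n}=|a_{n}|\max (1,\sqrt{w_{n}})$, so that $v_{n}b_{n}^{2}=w_{n}a_{n}^{2}$. We order the atoms by writing
\begin{equation*}
i\prec n\quad \text{if }b_{i}>b_{n},\text{ or if }b_{i}=b_{n}\text{ and }i<n.
\end{equation*}
When $(b_{n})$ is nonincreasing, this is the usual order. By (\ref{AW}), $\sum_{i\prec n}v_{i}$ is finite, and hence so is $\sum_{i\prec n}w_{i}$. Thus a.s.\ only finitely many $N_{i}$ with $i\prec n$ are nonzero, and $(N_{i})_{i\prec n}$ is a discrete random vector. Define
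\begin{equation*}
p_{n}=\prod_{i\prec n}\pi _{i}(N_{i}),\qquad \sigma _{n}^{2}=\sum_{i\succeq n}w_{i}a_{i}^{2},\qquad V_{n}=1+\sum_{i\preceq n}v_{i}.
\end{equation*}
The r.v.\ $p_{n}$ is the probability of the observed value of that vector. Our condition is
\begin{equation}
\sup_{n}\frac{p_{n}}{\sigma _{n}}<\infty \quad \text{a.s.}  \tag{$C_{t}$}
\end{equation}
It does not involve $\xi $. Changing finitely many $N_{i}$ multiplies the $p_{n}$ by factors bounded away from $0$ and $\infty $. By Kolmogorov's zero-one law, the event $\{\sup_{n}p_{n}/s_{n}<\infty \}$ therefore has probability $0$ or $1$ for any positive sequence $(s_{n})$.

\begin{theorem}
\label{T1}Assume (\ref{AW}) and let $t>0$.

(i) If $(C_{t})$ holds, the law of $X_{t}^{\xi }$ is absolutely continuous for almost every $\xi $.

(ii) If $(C_{t})$ fails, the law of $X_{t}^{\xi }$ is singular for every $\xi $. Moreover, for almost every $\xi $, the whole sequence $N$ is a.s.\ equal to a Borel function of $X_{t}^{\xi }$.
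\end{theorem}

In particular, if one placement $\xi $ gives a density, then almost all do.\medskip

\begin{proof}
Write $X=X_{t}^{\xi }$ and let $\rho ^{\xi }$ be its law for fixed $\xi $. Let $N^{\prime }$ be an independent copy of $N$, and let $X^{\prime }$ be the corresponding sum with the same $\xi $. In Steps 2 and 4, $\xi $ is random and independent of $(N,N^{\prime })$. The constants depend only on $t$.

\smallskip \emph{Step 1: singularity.} Suppose that $(C_{t})$ fails, so that $\sup p_{n}/\sigma _{n}=\infty $ a.s. Fix $\xi $ and $K>1$. Choose $n_{1}\prec \cdots \prec n_{m}$ such that, with probability at least $1-1/K$, we have $p_{n_{j}}>K^{2}\sigma _{n_{j}}$ for some $j$. Partition this event according to the first such $j$ and the value of $(N_{i})_{i\prec n_{j}}$. Each piece $A$ is a level set of $(N_{i})_{i\prec n}$ for some $n=n(A)$, and $P(A)>K^{2}\sigma _{n(A)}$.

On $A$, the r.v.\ $X$ is a constant $y_{A}$ plus a centered r.v.\ which is independent of $A$ and has variance at most $4t\sigma _{n(A)}^{2}$. The union of the intervals $B(y_{A},K\sigma _{n(A)})$ has length at most $2/K$. By Chebyshev's inequality its $\rho ^{\xi }$-measure is at least $(1-1/K)(1-4t/K^{2})$. Since $K$ is arbitrary, $\rho ^{\xi }$ is singular.

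\smallskip \emph{Step 2: recovery of the jumps.} Still assuming that $(C_{t})$ fails, fix $n$ and put
\begin{equation*}
q_{h}=P(|X^{\prime }-X|\leq h,\ N_{n}^{\prime }\neq N_{n}\mid \xi ,N).
\end{equation*}
Since $X^{\prime }-X=\sum_{i}a_{i}\xi _{i}(N_{i}^{\prime }-N_{i})$, integrating first in $\xi _{n}$ gives $Eq_{h}\leq 2h/|a_{n}|$. By Fatou's lemma, $\liminf_{h\rightarrow 0}q_{h}/h<\infty $ a.s. Step 1 and (\ref{D1}) then yield
\begin{equation*}
\liminf_{h\rightarrow 0}\frac{q_{h}}{\rho ^{\xi }(B(X,h))}=0\quad \text{a.s.}
\end{equation*}
For fixed $\xi $ let $g_{k}(x)=P(N_{n}=k\mid X=x)$. By (\ref{D2}) the last ratio tends a.s.\ to $1-g_{N_{n}}(X)$. So for almost every $\xi $, $N_{n}$ is a.s.\ the unique $k$ with $g_{k}(X)=1$. This holds for all $n$ at once, and (ii) is proved.

\smallskip \emph{Step 3: a bound on }$p_{n}$\emph{ improves itself.} We show that, for any positive sequence $(s_{n})$,
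\begin{equation}
P\Big(\sup_{n}\frac{p_{n}}{s_{n}}<\infty \Big)>0\quad \Longrightarrow \quad \sup_{n}\,\exp (cV_{n}^{1/3})\frac{p_{n}}{s_{n}}<\infty \ \text{ a.s.}  \label{IMP}
\end{equation}
The idea is to make $N$ much more likely by a modification whose law is absolutely continuous with respect to that of $N$.

The intervals $(V_{n}-v_{n},V_{n}]$ are disjoint. Hence, for nonincreasing $f\geq 0$,
\begin{equation}
\sum_{n}v_{n}f(V_{n})\leq \int_{1}^{\infty }f(x)dx.  \label{INT}
\end{equation}
Also $\sup V_{n}=\infty $, because $\sum v_{n}=\infty $. Next,
\begin{equation}
cv_{n}\leq P\big(\pi _{n}(N_{n}^{\prime })\geq 2\pi _{n}(N_{n})\big)\leq P(N_{n}^{\prime }\neq N_{n})\leq Cv_{n}.  \label{POI}
\end{equation}
The upper bound follows from $P(N_{n}^{\prime }\neq N_{n})\leq \min (1,2tw_{n})$. For the lower bound put $\lambda =tw_{n}$. If $\lambda \leq 1/2$, use the event $\{N_{n}=1,N_{n}^{\prime }=0\}$. If $1/2\leq \lambda \leq \Lambda $, use $\{N_{n}=k,N_{n}^{\prime }=0\}$ with $\Lambda ^{k}/k!\leq 1/2$. As $\lambda \rightarrow \infty $, the local limit theorem shows that the probability tends to $P(Z^{2}-Z^{\prime 2}\geq 2\log 2)>0$, where $Z,Z^{\prime }$ are independent standard normal r.v.'s.

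Mark each index $n$, independently of everything else, with probability $\epsilon _{n}=V_{n}^{-2/3}$. Call $n$ a success if it is marked and $\pi _{n}(N_{n}^{\prime })\geq 2\pi _{n}(N_{n})$. Put $N_{n}^{\ast }=N_{n}^{\prime }$ at a success and $N_{n}^{\ast }=N_{n}$ otherwise. The $N_{n}^{\ast }$ are independent, and $P(N_{n}^{\ast }=k)=\pi _{n}(k)(1+\epsilon _{n}d_{n}(k))$, where
\begin{equation*}
d_{n}(k)=P\big(\pi _{n}(k)\geq 2\pi _{n}(N_{n})\big)-P\big(\pi _{n}(N_{n}^{\prime })\geq 2\pi _{n}(k)\big).
\end{equation*}
As $|d_{n}(k)|\leq 1-\pi _{n}(k)$, (\ref{POI}) gives $Ed_{n}(N_{n})^{2}\leq Cv_{n}$. The martingale of likelihood ratios $\prod_{n\leq m}(1+\epsilon _{n}d_{n}(N_{n}))$ thus has second moments at most $\prod_{n}(1+Cv_{n}V_{n}^{-4/3})$, which is finite by (\ref{INT}). As in Kakutani (1948), the law of $N^{\ast }$ is absolutely continuous with respect to that of $N$.

Let $p_{n}^{\ast }=\prod_{i\prec n}\pi _{i}(N_{i}^{\ast })$. The hypothesis of (\ref{IMP}) and the zero-one law now give $\sup p_{n}^{\ast }/s_{n}<\infty $ a.s. If $S_{n}$ is the number of successes $i\preceq n$, then
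\begin{equation*}
p_{n}^{\ast }\geq 2^{S_{n}-1}p_{n},\qquad \infty >ES_{n}\geq c(V_{n}-1)V_{n}^{-2/3}\geq c(V_{n}^{1/3}-1).
\end{equation*}
It remains to check that $\inf_{n}(S_{n}-ES_{n}/4)>-\infty $ a.s. Let $A_{j}$ be the intersection of the sets $\{i:i\preceq n\}$ for which $ES_{n}\geq 2^{j}$. These sets are nested, so the number of successes in $A_{j}$ has a finite mean of at least $2^{j}$. Its variance does not exceed its mean. By Chebyshev's inequality and the Borel--Cantelli lemma, it is a.s.\ at least $2^{j-1}$ for all large $j$. For such $j$, $2^{j}\leq ES_{n}<2^{j+1}$ implies $S_{n}\geq ES_{n}/4$. This proves (\ref{IMP}).

\smallskip \emph{Step 4: absolute continuity.} Assume $(C_{t})$. Write $P_{N}$ for probability given $N$, and put
\begin{equation*}
D_{n}=a_{n}\xi _{n}(N_{n}^{\prime }-N_{n}),\qquad R_{n}=\sum_{i\succ n}D_{i},\qquad u_{n}=1-\pi _{n}(N_{n}).
\end{equation*}
By (\ref{POI}), $N$ and $N^{\prime }$ a.s.\ differ at some index. Only finitely many such indices precede a given one, so there is a first for the order $\prec $. Splitting according to it, we get
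\begin{equation}
P_{N}(|X^{\prime }-X|\leq h)=\sum_{n}p_{n}\,P_{N}(N_{n}^{\prime }\neq N_{n},\ |D_{n}+R_{n}|\leq h).  \label{FIRST}
\end{equation}

We claim that, for every interval $I$ of length $r\geq b_{n}$,
\begin{equation}
P_{N}(R_{n}\in I)\leq Cr/\sigma _{n}.  \label{CONC}
\end{equation}
Let $\tilde{\sigma}_{n}^{2}=\sum_{i\succ n}w_{i}a_{i}^{2}$. If $|s|\leq 1/r$ and $i\succ n$, then $|sa_{i}\xi _{i}|\leq 2$. Given $N$ and $\xi $, the characteristic function of $R_{n}$ at $s$ therefore has modulus
\begin{equation*}
\exp \Big(-t\sum_{i\succ n}w_{i}(1-\cos (sa_{i}\xi _{i}))\Big)\leq \exp (-ts^{2}\tilde{\sigma}_{n}^{2}/3).
\end{equation*}
By (\ref{ESS}), $P_{N}(R_{n}\in I)\leq Cr/\tilde{\sigma}_{n}$. The same probability is at most $1\leq r/b_{n}$. Since $\sigma _{n}\leq b_{n}+\tilde{\sigma}_{n}$, (\ref{CONC}) follows.

Let $I_{k}$ be the interval with endpoints $ka_{n}$ and $2ka_{n}$. Under $P_{N}$, the law of $D_{n}+R_{n}$ restricted to the event $\{N_{n}^{\prime }\neq N_{n}\}$ has the density
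\begin{equation*}
f_{n}(z)=\sum_{k\neq 0}\pi _{n}(N_{n}+k)\frac{P_{N}(z-R_{n}\in I_{k})}{|ka_{n}|}.
\end{equation*}
By (\ref{CONC}), the terms with $|ka_{n}|\geq b_{n}$ contribute at most $Cu_{n}/\sigma _{n}$. Other terms exist only if $w_{n}>1$. In that case $u_{n}\geq c$ and $\max_{k}\pi _{n}(k)\leq C/\sqrt{w_{n}}=C|a_{n}|/b_{n}$. The corresponding intervals $I_{k}$ lie in $[-2b_{n},2b_{n}]$, and $\sum_{k\neq 0}|k|^{-1}\mathbf{1}_{I_{k}}\leq 2$ everywhere. These terms thus contribute at most
\begin{equation*}
\frac{C}{b_{n}}P_{N}(|z-R_{n}|\leq 2b_{n})\leq \frac{C}{\sigma _{n}}\leq \frac{Cu_{n}}{\sigma _{n}}.
\end{equation*}
Consequently (\ref{FIRST}) gives
\begin{equation}
E\big[\rho ^{\xi }(B(X,h))\mid N\big]=P_{N}(|X^{\prime }-X|\leq h)\leq Ch\sum_{n}u_{n}\frac{p_{n}}{\sigma _{n}}.  \label{SER}
\end{equation}

By (\ref{IMP}) with $s_{n}=\sigma _{n}$, the series is at most an a.s.\ finite multiple of $\sum u_{n}\exp (-cV_{n}^{1/3})$. The latter has a finite mean by (\ref{INT}), since $Eu_{n}\leq Cv_{n}$. Fatou's lemma, applied given $N$, shows that $\liminf_{h\rightarrow 0}\rho ^{\xi }(B(X,h))/h<\infty $ a.s. By Fubini's theorem and (\ref{D1}), the singular part of $\rho ^{\xi }$ vanishes for almost every $\xi $.
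\end{proof}

\begin{remark}
Much smaller displacements suffice. Theorem \ref{T1} remains true if $\xi _{n}$ is uniform on $[1,1+\eta _{n}]$, where $c\exp (-V_{n}^{1/4})\leq \eta _{n}\leq 1$. Indeed, the bounds on $Eq_{h}$ and $f_{n}$ are multiplied by $1/\eta _{n}$, and (\ref{IMP}) absorbs this factor in (\ref{SER}).
\end{remark}

We now return to EDM's. Suppose that $a_{n}>0$ and $\sum w_{n}a_{n}<\infty $. The driftless law with L\'{e}vy measure $\nu ^{\xi }$ generates a model $EDM^{\xi }(\theta _{0},t)$. Its member $\mu _{t}^{\xi }=EDM^{\xi }(0,t)$ is the law of $\sum a_{n}\xi _{n}N_{n}$, a translate of $X_{t}^{\xi }$. If $\nu =\sum w_{n}\delta _{a_{n}}$ satisfies (\ref{LOG}), so does every $\nu ^{\xi }$, with the same $\ell $. Put
\begin{equation*}
t_{c}=\inf \{t>0:(C_{t})\text{ holds}\}\in [0,\infty ].
\end{equation*}

\begin{corollary}
\label{C2}Assume (\ref{AW}), $a_{n}>0$ and $\sum w_{n}a_{n}<\infty $.

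(i) For almost every $\xi $, all the laws $EDM^{\xi }(\theta _{0},t)$ with $t>t_{c}$ have densities. For every $\xi $, those with $t<t_{c}$ are singular.

(ii) Assume also that $\sup w_{n}<\infty $ and that $\sum w_{n}\delta _{a_{n}}$ satisfies (\ref{LOG}). Then for almost every $\xi $ there is a Borel function $T$ such that, for all $\theta _{0}\geq 0$ and all $0<t<t_{c}$, we have $T(Y_{t})=t$ a.s.\ when $Y_{t}$ follows $EDM^{\xi }(\theta _{0},t)$.
\end{corollary}

\begin{proof}
If $\mu _{s}^{\xi }$ has a density, so does $\mu _{t}^{\xi }=\mu _{s}^{\xi }\ast \mu _{t-s}^{\xi }$ for all $t>s$. Part (i) follows from Theorem \ref{T1}, its first half being applied along a sequence of values $s\rightarrow t_{c}$ for which $(C_{s})$ holds.

For (ii) we may assume $t_{c}>0$. Here $a_{n}\leq b_{n}\leq Ca_{n}$ and $v_{n}\leq w_{n}\leq Cv_{n}$. Put $m_{n}=\sum_{i\succeq n}w_{i}a_{i}$. If $a_{n}$ is small, the atoms in $(a_{n}^{2},a_{n}/C)$ all follow $n$, and by (\ref{LOG}) their total mass is at least $1$. Hence
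\begin{equation}
\sigma _{n}\geq a_{n}^{2}\quad \text{for small }a_{n}.  \label{SIG}
\end{equation}
For such $n$ the Cauchy--Schwarz inequality and (\ref{LOG}) give
\begin{equation*}
m_{n}\leq \sigma _{n}\sqrt{G(a_{n}^{2})}+\int_{0}^{a_{n}^{2}}G(x)dx\leq C\sigma _{n}\log (1/a_{n})\leq CV_{n}\sigma _{n}.
\end{equation*}
For the other $n$, $\sigma _{n}$ is bounded below. So $m_{n}\leq CV_{n}\sigma _{n}$ for all $n$.

Let $\tau $ be a r.v.\ with a finite mean and a positive continuous density $f$ on $(0,t_{c})$. Given $\tau $, let the $N_{n}$ be independent Poisson r.v.'s with means $\tau w_{n}$, and put $Y=\sum a_{n}\xi _{n}N_{n}$. We first show that the law of $Y$ is singular for every $\xi $.

Write $p_{n}(u)$ for the likelihood $p_{n}$ computed with dispersion $u$. For $u\geq \tau $ we have $p_{n}(u)\geq e^{-C(u-\tau )V_{n}}p_{n}(\tau )$. The probability of the observed value of $(N_{i})_{i\prec n}$ is therefore
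\begin{equation*}
\bar{p}_{n}=\int_{0}^{t_{c}}p_{n}(u)f(u)du\geq c(\tau )\,p_{n}(\tau )/V_{n},
\end{equation*}
with $c(\tau )>0$. Since $(C_{u})$ fails for $u<t_{c}$, (\ref{IMP}) with $s_{n}=V_{n}^{2}\sigma _{n}$ shows that $\sup p_{n}(\tau )/(V_{n}^{2}\sigma _{n})=\infty $ a.s. Thus $\sup \bar{p}_{n}/m_{n}=\infty $ a.s. As in Step 1, we find disjoint level sets $A$, of total probability at least $1-1/K$, with $P(A)>K^{2}m_{n(A)}$. Let $y_{A}$ be the value on $A$ of $\sum_{i\prec n(A)}a_{i}\xi _{i}N_{i}$. Markov's inequality given $\tau $ yields
\begin{equation*}
P(A,\ Y>y_{A}+Km_{n(A)})\leq 2E(\tau \mathbf{1}_{A})/K.
\end{equation*}
The intervals $[y_{A},y_{A}+Km_{n(A)}]$ have total length at most $1/K$, and their union contains $Y$ with probability at least $1-(1+2E\tau )/K$. Singularity follows.

Step 2 used only singularity and the form of the difference of two copies, so it applies to $Y$. For almost every $\xi $, $N$ is thus a.s.\ a Borel function of $Y$. So is $\tau $, which is the a.s.\ limit of $\sum_{i\leq n}N_{i}/\sum_{i\leq n}w_{i}$. This provides a Borel function $T_{0}\geq 0$ such that $T_{0}=u$ holds $\mu _{u}^{\xi }$-a.e., for Lebesgue almost every $u\in (0,t_{c})$. To remove the exceptional $u$, define $T$ by
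\begin{equation*}
e^{-T(y)}=\limsup_{j\rightarrow \infty }\,j\int_{0}^{1/j}\int e^{-T_{0}(y+z)}\mu _{u}^{\xi }(dz)du.
\end{equation*}
Fix any $t\in (0,t_{c})$. For almost every $u<t_{c}-t$ we have $T_{0}(y+z)=t+u$ for $\mu _{t}^{\xi }\otimes \mu _{u}^{\xi }$-a.e.\ $(y,z)$. By Fubini's theorem, $T=t$ holds $\mu _{t}^{\xi }$-a.e., and hence a.e.\ for $EDM^{\xi }(\theta _{0},t)$.
\end{proof}

For the second question, $\nu $ is a fixed L\'{e}vy measure on $(0,\infty )$, atomic or not. For $0<\beta \leq 1$ put
\begin{equation*}
J_{n,k}=\Big(\frac{k}{n},\frac{k+1}{n}\Big],\qquad \Delta _{n}(\beta )=\sum_{1\leq k\leq n^{\beta }}\Big|\nu (J_{n,k})-\frac{\ell }{k}\Big|.
\end{equation*}

\begin{theorem}
\label{T3}Let $\mu $ be a driftless infinitely divisible probability on $[0,\infty )$ satisfying (\ref{LOG}), and let $\theta _{0}\geq 0$.

(i) If $\Delta _{n}(\beta )=o(\log n)$ for some $\beta \in (0,1]$, then $Y_{t}$ has a density for every $t>0$.

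(ii) As $t\rightarrow 0$, the law of $Y_{t}^{-t}$ converges in total variation to the Pareto law $\ell u^{-\ell -1}\mathbf{1}_{(1,\infty )}(u)du$ if and only if $\Delta _{n}(1)=o(\log n)$.
\end{theorem}

\begin{proof}
By (\ref{TILT}) and the equality of null sets we may take $\theta _{0}=0$. In this proof the constants do not depend on $t$. Let $\phi $ be a Schwartz function whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$, and let $\phi _{M}(x)=M\phi (Mx)$.

We begin with (i). Fix $1<\kappa <1/(1-\beta /2)$. For large $M$ let $n$ be the integer part of $M^{1/(1-\beta /2)}$. Let $\mathcal{B}_{M}$ be the space of integrable functions whose Fourier transforms vanish outside $\{M\leq |s|\leq 2M^{\kappa }\}$. It contains $\phi _{M^{\kappa }}-\phi _{M}$ and is stable under convolution with finite measures.

Let $A$ be the union of the $J_{n,k}$ with $n^{\beta /2}\leq k\leq n^{\beta }$. This is an interval contained in $(1/M,\infty )$. Let $\lambda $ be the restriction of $\nu $ to $A$, and let $f(x)=\ell x^{-1}\mathbf{1}_{A}(x)$. Both $\Vert \lambda \Vert $ and $\Vert f\Vert $ are equivalent to $\frac{1}{2}\ell \beta \log n$.

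Take $g\in \mathcal{B}_{M}$. Since $g=g\ast \phi _{2M^{\kappa }}$, we have $\Vert g(\cdot -x)-g\Vert \leq CM^{\kappa }|x|\,\Vert g\Vert $. Moving the mass of $\lambda $ and of $f$ in each $J_{n,k}$ to the point $k/n$, we obtain
\begin{equation*}
\Vert \lambda \ast g-f\ast g\Vert \leq \big(\Delta _{n}(\beta )+C+CM^{\kappa }n^{-1}\log n\big)\Vert g\Vert .
\end{equation*}
The function $f$ has variation at most $2\ell M$, so $\Vert f-f\ast \phi _{M/2}\Vert \leq C$. As $g\ast \phi _{M/2}=0$, it follows that $\Vert f\ast g\Vert \leq C\Vert g\Vert $. Hence there is $M_{0}>1$ such that
\begin{equation*}
\Vert \lambda \ast g\Vert \leq \tfrac{1}{2}\Vert \lambda \Vert \,\Vert g\Vert \qquad (M\geq M_{0},\ g\in \mathcal{B}_{M}).
\end{equation*}
This inequality can be iterated. The compound Poisson law
\begin{equation}
e_{t}(\lambda )=e^{-t\Vert \lambda \Vert }\sum_{j\geq 0}\frac{t^{j}}{j!}\lambda ^{\ast j}  \label{CP}
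\end{equation}
is a convolution factor of $\mu _{t}$, so $\Vert \mu _{t}\ast g\Vert \leq e^{-t\Vert \lambda \Vert /2}\Vert g\Vert $. In particular $\Vert \mu _{t}\ast \phi _{M^{\kappa }}-\mu _{t}\ast \phi _{M}\Vert \leq CM^{-ct}$. With $M_{j}=M^{\kappa ^{j}}$, the functions $\mu _{t}\ast \phi _{M_{j}}$ thus converge in $L^{1}$. They also converge to $\mu _{t}$ as distributions. Therefore $\mu _{t}$ has a density, and
\begin{equation}
\Vert \mu _{t}-\mu _{t}\ast \phi _{M}\Vert \leq C\sum_{j\geq 0}\exp (-c\kappa ^{j}t\log M)\qquad (t>0,\ M\geq M_{0}).  \label{HIGH}
\end{equation}

For (ii) we compare $\mu _{t}$ with the gamma law $\gamma _{t}$ of shape $\ell t$ and scale $1$. Its L\'{e}vy measure is $t\nu _{0}$, where $\nu _{0}(dx)=\ell e^{-x}dx/x$. The image of $\gamma _{t}$ under $y\mapsto y^{-t}$ has density $u^{-\ell -1}\exp (-u^{-1/t})/(t\Gamma (\ell t))$, which tends to the Pareto density for $u\neq 1$. By Scheff\'{e}'s lemma, the convergence in (ii) is equivalent to $\Vert \mu _{t}-\gamma _{t}\Vert \rightarrow 0$. Also $|\nu _{0}(J_{n,k})-\ell /k|\leq \ell (n^{-1}+k^{-2})$, so that
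\begin{equation}
\sum_{k=1}^{n}|\nu (J_{n,k})-\nu _{0}(J_{n,k})|=\Delta _{n}(1)+O(1).  \label{GAM}
\end{equation}

Suppose that $\Delta _{n}(1)=o(\log n)$. Fix $K>0$, and take $M=e^{K/t}$ and $n=\lceil M^{2}\rceil $. In the sum of jumps $Y_{t}$, replace each jump in $J_{n,k}$, $1\leq k\leq n$, by $k/n$ and delete all the others. Call the resulting law $\tilde{\mu}_{t}$, and define $\tilde{\gamma}_{t}$ in the same way. Coupling the Poisson numbers of jumps in each cell and using (\ref{GAM}), we get
\begin{equation*}
\Vert \tilde{\mu}_{t}-\tilde{\gamma}_{t}\Vert \leq 2t(\Delta _{n}(1)+C)\rightarrow 0\quad (t\rightarrow 0).
\end{equation*}
A jump larger than $1$ occurs with probability at most $tG(1)$. Any other jump $x$ is changed by at most $\min (x,1/n)$. Hence
\begin{equation*}
\Vert (\mu _{t}-\tilde{\mu}_{t})\ast \phi _{M}\Vert \leq CtG(1)+CMt\int_{0}^{1/n}G(x)dx\rightarrow 0,
\end{equation*}
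and the same holds for $\gamma _{t}$. Thus $\Vert (\mu _{t}-\gamma _{t})\ast \phi _{M}\Vert \rightarrow 0$. Applying (\ref{HIGH}) to both families gives
\begin{equation*}
\limsup_{t\rightarrow 0}\Vert \mu _{t}-\gamma _{t}\Vert \leq C\sum_{j\geq 0}\exp (-cK\kappa ^{j}),
\end{equation*}
and we let $K\rightarrow \infty $.

Conversely, suppose that $\Vert \mu _{t}-\gamma _{t}\Vert \rightarrow 0$. Let $h_{n}$ equal the sign of $\nu (J_{n,k})-\nu _{0}(J_{n,k})$ on $J_{n,k}$ for $1\leq k\leq n$, and $0$ elsewhere. Let $\lambda _{n}$ and $\lambda _{0,n}$ be the restrictions of $\nu $ and $\nu _{0}$ to $(n^{-4},\infty )$. Their masses are $O(\log n)$. Formula (\ref{CP}) makes sense for complex $t$, and
\begin{equation*}
F_{n}(z)=\int h_{n}\,d\big[e_{z/\log n}(\lambda _{n})-e_{z/\log n}(\lambda _{0,n})\big]
\end{equation*}
is an entire function with $|F_{n}(z)|\leq 2e^{C|z|}$.

Fix a real $z>0$ and put $t=z/\log n$. Under either law, the sum of the jumps not exceeding $n^{-4}$ has mean $O(n^{-4})$, so it is at most $n^{-3}$ with probability tending to $1$. On that event, deleting these jumps can change the value of $h_{n}$ only if the full sum lies in
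\begin{equation*}
Z_{n}=\bigcup_{k=1}^{n+1}[k/n,\,k/n+n^{-3}].
\end{equation*}
The density of $\gamma _{t}$ is $O(n)$ on $[1/n,\infty )$. Hence $\gamma _{t}(Z_{n})\rightarrow 0$, and by assumption $\mu _{t}(Z_{n})\rightarrow 0$ too. Therefore $F_{n}(z)=\int h_{n}d(\mu _{t}-\gamma _{t})+o(1)\rightarrow 0$ for every $z>0$. By Vitali's theorem, $F_{n}\rightarrow 0$ locally uniformly in $\mathbb{C}$, so $F_{n}^{\prime }(0)\rightarrow 0$. Since $h_{n}(0)=0$, the derivative $F_{n}^{\prime }(0)$ is the left side of (\ref{GAM}) divided by $\log n$. Thus $\Delta _{n}(1)=o(\log n)$.
\end{proof}

For moderately regular masses, $t_{c}$ can be computed from entropies. Let $H(\lambda )$ be the entropy of the Poisson law with mean $\lambda $. It increases strictly and continuously from $0$ to $\infty $.

\begin{remark}
\label{ENT}Assume (\ref{AW}), that $(b_{n})$ is nonincreasing, and that $c/n\leq w_{n}\leq C$. Put $H_{n}=\sum_{i<n}H(tw_{i})$. Then $(C_{t})$ holds if $\liminf H_{n}/\log (1/\sigma _{n})>1$, and fails if this lower limit is less than $1$.

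Indeed, $H(tw_{n})$ is of the order of $w_{n}\log (e+1/w_{n})$, so $H_{n+1}\geq c\log ^{2}(n+1)$. The r.v.\ $-\log \pi _{n}(N_{n})$ has mean $H(tw_{n})$, and its variance is at most $Cw_{n}\log ^{2}(e+1/w_{n})\leq CH(tw_{n})H_{n+1}^{1/2}$. As $\sum H(tw_{n})H_{n+1}^{-3/2}<\infty $, Kolmogorov's strong law gives $-\log p_{n}\sim H_{n}$ a.s.
\end{remark}

\section{Examples}

\begin{example}
Take $w_{n}=1$ and a decreasing sequence $(a_{n})$ in $(0,1]$ with
\begin{equation*}
a_{n}=\exp \big(-n/\ell +\alpha \sqrt{n\log \log n}\big)\quad \text{for large }n.
\end{equation*}
Then (\ref{LOG}) holds for every real $\alpha $, and $\sigma _{n}$ is of the order of $a_{n}$. By Remark \ref{ENT}, $t_{c}$ is the solution of $H(t_{c})=1/\ell $, which is about $0.58$ when $\ell =1$. The Pareto limit holds for every $\xi $. Yet for almost every $\xi $ one observation gives the exact dispersion whenever $t<t_{c}$.

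At $t=t_{c}$, $-\log p_{n}$ is a random walk whose steps have mean $1/\ell $ and a standard deviation $s\in (0,\infty )$. By the law of the iterated logarithm, $(C_{t_{c}})$ holds if $\alpha >s\sqrt{2}$ and fails if $\alpha <s\sqrt{2}$. Both behaviors thus occur at the critical dispersion.
\end{example}

The words ``almost every'' cannot be dropped from Theorem \ref{T1}(i). For $w_{n}=1$ and $a_{n}=2^{-n}$ we have $t_{c}<\infty $. But with $\xi _{n}\equiv 1$, the modulus of the characteristic function at $2\pi 2^{m}$ is a positive constant independent of $m\geq 0$, so there is no density for any $t$.

\begin{example}
Take $w_{n}=1/n$ and let $(a_{n})$ be positive and nonincreasing, subject to (\ref{AW}). Here $H_{n}\sim \frac{t}{2}\log ^{2}n$, and Remark \ref{ENT} gives
\begin{equation*}
t_{c}=2\limsup_{n\rightarrow \infty }\frac{\log (1/\sigma _{n})}{\log ^{2}n}.
\end{equation*}
For $a_{n}=\exp (-\alpha \log ^{2}n)$ with $\alpha >0$ we get $t_{c}=2\alpha $. Densities then exist for $t>2\alpha $ and almost every $\xi $, although $G(x)$ is only of the order of $\sqrt{\log (1/x)}$.
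\end{example}

\begin{example}
Suppose that $0<a_{n}\leq 1$, that $\sum w_{n}\delta _{a_{n}}$ satisfies (\ref{LOG}), and that $\sup \{w_{n}:a_{n}\leq x\}\rightarrow 0$ as $x\rightarrow 0$. Then $t_{c}=0$. To see this, fix $t$ and $\epsilon $ with $t\ell \log (1/\epsilon )>2$. Choose $x$ such that $tw_{i}\leq \epsilon $, and hence $\pi _{i}(k)\leq \epsilon ^{k}$, whenever $a_{i}\leq x$. The number of jumps at the atoms in $(a_{n},x]$ is a.s.\ equivalent to $t\ell \log (1/a_{n})$ as $a_{n}\rightarrow 0$. So $p_{n}\leq a_{n}^{2}\leq \sigma _{n}$ for small $a_{n}$, by (\ref{SIG}), while $\sigma _{n}$ is bounded below for the other $n$.
\end{example}

\begin{example}
If $\nu (dx)=q(x)dx/x$ with $q(0+)=\ell $, then
\begin{equation*}
\Delta _{n}(1)\leq \int_{1/n}^{2}|q(x)-\ell |\frac{dx}{x}+C=o(\log n).
\end{equation*}
The densities of $Y_{t}^{-t}$ therefore converge in $L^{1}$. This covers the Bessel model in Example 3 of Bar-Lev and Letac (2010), where $q(x)={}_{1}F_{1}(1/2;1;-2x)$.
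\end{example}

\begin{example}
The atomic model in Example 2 of Bar-Lev and Letac (2010) has $\nu =\sum_{m\geq 1}m^{-1}\delta _{1/m}$ and $\ell =1$. Comparing a sum with an integral gives $\nu (J_{n,k})=\log (1+1/k)+O(k/n)$. Hence $\Delta _{n}(1/2)=O(1)$, and $Y_{t}$ has a density for every $t>0$. (For the closely related series with Bernoulli variables of means $1/m$, a density was obtained by Peled, Peres, Pitman and Tanaka, 2015.)

On the other hand, at most $n^{1/3}$ of the cells $J_{n,k}$ with $k>n^{2/3}$ contain an atom. The empty ones give $\Delta _{n}(1)\geq \frac{1}{3}\log n-C$. So $Y_{t}^{-t}$ converges in distribution, but its densities do not converge in $L^{1}$.
\end{example}

\begin{example}
An atomic L\'{e}vy measure can nevertheless give convergent densities. Let $\nu =\sum_{m\geq 3}(m\log m)^{-1}\delta _{1/\log m}$, for which $G(x)=\log (1/x)+O(1)$ near zero. For $k+1\leq n/\log n$, the atoms in $J_{n,k}$ have $m\geq n$, and $\nu (J_{n,k})=\log (1+1/k)+O(1/n)$. Over the remaining $k\leq n$, both $\sum \nu (J_{n,k})$ and $\sum 1/k$ are $O(\log \log n)$. Thus $\Delta _{n}(1)=O(\log \log n)$, and Theorem \ref{T3} applies with $\ell =1$.
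\end{example}

\end{document}
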